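\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\mc}{\mathcal}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
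\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}

\title{A Sharp Noise Threshold for Sampling Microdata\\
from Typical Totals of Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principled way to generate synthetic Census microdata is to draw households
from a population model conditioned on published totals. This is NP-hard in the
worst case. Published totals, however, come from a population and not from an
adversary, and they often carry noise added for privacy. We ask how much noise
makes typical totals tractable.

We study a Poisson number of independent households, each contributing a vector
of norm at most $\Delta$ to $d$ totals, which are released with Gaussian noise
of standard deviation $\gamma\Delta\sqrt{\log d}$. We assume that the block has
polynomial size and that every household type has statistical leverage
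$o(\log^{-3}d)$, as happens in large blocks. In this setting the threshold is
$\gamma=1/(2\pi)$. Above it, an annealed Markov chain samples from the posterior
in polynomial time, with vanishing total variation error on average over
releases. Below it, such a sampler would solve worst-case lattice problems that
are conjectured to be hard, and the same holds for exact totals. Averaging over
releases is essential: sampling for every release remains NP-hard for all
$0<\gamma<\sqrt2/(2\pi)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Statistical agencies publish tables, but many analyses need records.
\citet{dgr} proposed to close this gap by sampling. Starting from a distribution
over household types, they draw a collection of households conditioned on its
sum agreeing with the published totals. They showed that this multidimensional
multiset sum problem is NP-hard, and they observed that matching the totals only
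approximately is unlikely to help. Even so, their Markov chains performed well
on data from the 2010 US Census.

Worst-case hardness overlooks two features of the application. First, the totals
are the sum of an actual population. It is enough for a sampler to succeed on
totals that the population model is likely to produce. Second, totals protected
by differential privacy are noisy~\citep{abowd}. The appropriate target is then
the posterior distribution given the noisy release. Under enough noise this
posterior is close to the prior and is easy to sample, but the release is then
useless. One would like to know whether sampling becomes easy while the release
is still accurate, and exactly when.

We answer this question for large blocks under Gaussian noise. Suppose that $d$
totals are published, that one household changes them by at most $\Delta$ in
Euclidean norm, and that each receives noise of standard deviation $\sigma$. We
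take the number of households to be Poisson with mean polynomial in $d$. Our
structural assumption is that no household stands out against the variability of
the release: every type has leverage $o(\log^{-3}d)$. This holds if every type
is expected to appear $\omega(\log^3d)$ times. For a well-spread population it
holds once there are $\omega(d\log^3d)$ households, even if no type appears
twice. In this setting, assuming that lattice problems are hard in the worst
case, the critical noise level is
\[
  \sigma^*=\frac{\Delta\sqrt{\log d}}{2\pi}.
\]
We prove the following for every fixed $\varepsilon\in(0,1)$.
\begin{itemize}
\item If $\sigma\ge(1+\varepsilon)\sigma^*$, an annealed Markov chain that adds
and removes one household at a time samples from the posterior in polynomial
time. Its total variation error, averaged over releases, is $d^{-\Omega(1)}$
(Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}).
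\item If $\sigma=(1-\varepsilon)\sigma^*$, a polynomial-time sampler with
average error bounded away from $1$ would approximate the shortest independent
vectors problem on all lattices (Theorem~\ref{thm:typical}). The same is true at
$\sigma=0$. Thus there are population models for which the problem of
\citet{dgr} is hard on the model's own totals.
\item If $\sigma=(\sqrt2-\varepsilon)\sigma^*$, sampling correctly for
\emph{every} release is NP-hard (Theorem~\ref{thm:worst}). Between $\sigma^*$
and $\sqrt2\sigma^*$, our algorithm therefore succeeds where no worst-case
guarantee is possible unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}

The threshold does not involve the number of household types or the condition
number of their second-moment matrix. The algorithm uses the population model
only through that matrix and through independent draws. It therefore applies to
models with exponentially many types, a case that \citet{dgr} singled out as a
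difficulty. In the language of zero-concentrated differential
privacy~\citep{bun}, the threshold is a budget of
$\Delta^2/(2\sigma^{*2})=2\pi^2/\log d$ for adding or removing a household.

At a technical level, we never show that the chain mixes. We show that the time
average of the discrepancy between the synthetic and published totals is almost
a function of the published totals alone, and that this suffices for annealing
to follow the posterior. The constant $2\pi$ enters the algorithm's analysis as
the radius of convergence of $t/(e^t-1)$, the series that converts finite
differences into derivatives. It enters the lower bound as the frequency at
which Gaussian noise fails to hide that counts are integers.

\paragraph*{Organization of the paper.}
Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:related}
discusses related work. Section~\ref{sec:mcmc} presents and analyzes the
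algorithm. Section~\ref{sec:hard} gives the hardness results, and
Section~\ref{sec:discussion} describes limitations. Omitted proofs appear in the
appendix.

\section{Problem Formulation}
\label{sec:problem}

\paragraph*{Notation.}
We write $\bx[i]$ for the $i$th entry of $\bx$, $|\bx|$ for the sum of its
entries, and $\be_i$ for a standard basis vector. The symbol $\|\cdot\|$ denotes
the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$
norm of a random variable. We use $\preceq$ for the semidefinite order, $\dTV$
for total variation distance, and $\KL$ for relative entropy. Logarithms are
natural.

\subsection{A generative model}

Let $\bv_1,\dots,\bv_n\in\R^d$ be the household types, let $\bV$ have these
columns, and let $\mc D$ be a distribution that gives each type positive
probability. A block contains a Poisson number of households with mean $m\ge1$,
drawn independently from $\mc D$. Its type counts $\bx[i]$ are then independent
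Poisson variables with means $\lambda_i\triangleq m\Pr_{\mc D}[\bv_i]$. We call
their joint law the prior. The agency releases
\begin{equation}
  \label{eq:release}
  \bc=\bV\bx+\sigma\bg,\qquad \bg\sim N(0,I_d).
\end{equation}
The posterior on $\Z_{\ge0}^n$ is
\[
  \mu_{\bc}(\bx)\propto
  \exp\Big(-\frac{\|\bV\bx-\bc\|^2}{2\sigma^2}\Big)
  \prod_{i=1}^n\frac{\lambda_i^{\bx[i]}}{\bx[i]!}.
\]
When $\sigma=0$, the exponential is replaced by the indicator of $\bV\bx=\bc$.
If, in addition, one of the totals is the number of households, then $\mu_{\bc}$
is exactly the distribution of \citet{dgr}.

We will use three parameters:
\[
  \Delta\triangleq\max_i\|\bv_i\|,\qquad
  \Sigma\triangleq\sum_i\lambda_i\bv_i\bv_i^\top,\qquad
  \ell\triangleq\max_i\bv_i^\top(\Sigma+\sigma^2I)^{-1}\bv_i.
\]
We assume $\Delta>0$, and we use the pseudoinverse if necessary when $\sigma=0$.
The matrix $\Sigma+\sigma^2I$ is the covariance of the release, so the
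\emph{leverage} $\ell$ compares one household with the variability of the whole
release. Since $\Sigma\succeq\lambda_i\bv_i\bv_i^\top$, we always have
$\ell\le1/\min_i\lambda_i$. If the population is well spread, meaning
$\E_{\mc D}[\bv\bv^\top]\succeq\Omega(\Delta^2/d)I$, then $\ell=O(d/m)$.

\subsection{Formal problem definition}

\begin{problem}[\textbf{Noisy-MMS-Sample}]
Given $\mc D$, $m$, $\sigma$ and a release $\bc$, output a random
$\bx'\in\Z_{\ge0}^n$ whose law $\nu_{\bc}$ is close to $\mu_{\bc}$.
\end{problem}

The \emph{average error} of a sampler is $\E\,\dTV(\mu_{\bc},\nu_{\bc})$, where
$\bc$ is drawn from~\eqref{eq:release}. This equals the total variation distance
between the laws of $(\bx,\bc)$ and $(\bx',\bc)$. When it is small, no test can
distinguish synthetic from real microdata, even if the test sees the release.
The average is taken only over the release. The population model is arbitrary,
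subject to the bound on leverage. We count real arithmetic, Gaussian draws and
draws from $\mc D$ at unit cost.

\section{Related work}
\label{sec:related}

\paragraph*{Inference from private releases.}
\citet{williams} advocated posterior inference from differentially private
outputs. \citet{bernstein} and \citet{awan} use large-sample approximations to
infer population parameters. \citet{ju} impute the records themselves by MCMC
and establish geometric ergodicity under suitable conditions. \citet{beraha} ask
how the privacy mechanism affects the mixing time of such algorithms. We are not
aware of an earlier result that locates a computational threshold for posterior
sampling on typical releases. The cryptographic barrier of \citet{ullman}
concerns the different task of producing accurate private data when the universe
of records is exponentially large.

\paragraph*{Sampling under soft constraints.}
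The ``simple chain'' of \citet{dgr} penalizes the $\ell_1$ distance to the
totals. Our chain is a relative of it with a quadratic penalty. For binary
variables, a quadratic penalty gives an Ising model. The spectral condition of
\citet{ekz} and \citet{anari} then yields rapid mixing when the noise is,
roughly, as large as the sampling variability of the totals. \citet{mikulincer}
allow one much stronger constraint, and \citet{guo} give another spectral
criterion in their work on vector balancing. We allow the noise to be far below
the sampling variability in all $d$ directions. By Theorem~\ref{thm:worst}, we
should not expect any guarantee that is uniform over releases to reach our
threshold.

\paragraph*{Lattices.}
In the appropriate normalization, $\sqrt2\sigma^*$ is asymptotically the
smoothing parameter of $\Delta\Z^d$~\citep{mr}. It is the width at which the
algorithm of \citet{klein}, as analyzed by \citet{gpv}, samples lattice
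Gaussians from a basis of length $\Delta$. It is known that smoothing in an
average sense needs less noise than pointwise smoothing \citep[see][]{debris}.
Lattice samplers use arbitrary integer multiples of each basis vector, which are
unavailable when a household type may appear only once. Our lower bound for
typical releases rests on the short integer solution problem of \citet{ajtai}.

\paragraph*{Techniques.}
Our sequence of noisier releases is a form of stochastic
localization~\citep{eldan}. Simulated annealing has been analyzed through
stochastic localization by \citet{huang}. Our accounting in relative entropy is
modeled on the analysis of diffusion samplers by \citet{chen}. Replacing a time
average by a function of the conserved quantities is known as the
Boltzmann--Gibbs principle~\citep{brox}, and we bound time averages in the
manner of \citet{kipnis}. The representation of counting processes by
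multiplication and differentiation operators is classical~\citep{doi}. The main
new ingredient is Lemma~\ref{lem:decomp}, which gives such a replacement with an
exponentially small error that does not depend on the dimension.

\section{An Annealed Markov Chain}
\label{sec:mcmc}

\subsection{Defining the chain}

For a positive definite matrix $\Gamma$ and a vector $\by\in\R^d$, let
\[
  L(\bx)\triangleq
  \exp\big(-\tfrac12(\by-\bV\bx)^\top\Gamma^{-1}(\by-\bV\bx)\big).
\]
From state $\bx$, the chain $P_{\Gamma,\by}$ does the following.
\begin{itemize}
\item With probability $1/2$, it stays at $\bx$.
\item With probability $1/4$, it draws $\bv_i\sim\mc D$ and adds this household
with probability
$\min\{1,\frac{m}{|\bx|+1}\frac{L(\bx+\be_i)}{L(\bx)}\}$.
\item With probability $1/4$, it picks one of the $|\bx|$ households uniformly,
if there are any. If that household has type $i$, it is removed with probability
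$\min\{1,\frac{|\bx|}{m}\frac{L(\bx-\be_i)}{L(\bx)}\}$.
\end{itemize}
Give each state the weight $L(\bx)$ times its prior probability. The flow
between $\bx$ and $\bx+\be_i$, in either direction, is then the prior
probability of $\bx$ multiplied by
\begin{equation}
  \label{eq:flow}
  \frac{\lambda_i}{4}
  \min\Big\{\frac{L(\bx)}{m},\frac{L(\bx+\be_i)}{|\bx|+1}\Big\}.
\end{equation}
Thus the chain is reversible for the posterior of $\bx$ given that $\bV\bx$ plus
$N(0,\Gamma)$ noise equals $\by$.

Algorithm~\ref{alg:anneal} adds artificial noise to the release until it is
uninformative, and then removes this noise in small steps. The artificial noise
has covariance proportional to $\Sigma$, which keeps the condition number of
$\Sigma$ out of our bounds. Each change of target happens at a random time,
which lets us analyze it through a time average.

\begin{algorithm}[ht]
\caption{\textsc{Anneal}$(\mc D,m,\Sigma,\sigma,\bc,\delta,T)$}
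\label{alg:anneal}
\begin{algorithmic}
\State $h\gets T^{-14}$
\State For $j\ge0$, let $r_j=(1+h)^j\sigma^2/\|\Sigma\|$ and
  $\Gamma_j=\sigma^2I+(r_j-r_0)\Sigma$
\State $J\gets\min\{j\ge0:r_j\ge d/\delta\}$ and $\by_0\gets\bc$
\For{$j=1,\dots,J$}
  \State $\by_j\gets\by_{j-1}+{}$an independent draw from
  $N(0,(r_j-r_{j-1})\Sigma)$
\EndFor
\State $\bx\gets$ a sample from the prior
\For{$j=J,\dots,1$} \Comment{Stage $j$}
  \State Draw $U$ uniformly from $\{0,\dots,T-1\}$
  \State Update $\bx$ by $U$ steps of $P_{\Gamma_j,\by_j}$, then $T-U$ steps of
  $P_{\Gamma_{j-1},\by_{j-1}}$
\EndFor
\State \Return $\bx$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results for the annealed chain}

\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ with the following property.
Let $\kappa\ge C$ and $\delta\in(0,1/2)$, and suppose that
\[
  \sigma\ge(1+\varepsilon)\frac{\Delta\sqrt\kappa}{2\pi}
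  \qquad\text{and}\qquad
  \ell\le\frac1{C\kappa^3}.
\]
For a suitable $T$, Algorithm~\ref{alg:anneal} runs in expected time polynomial
in $m$, $d$, $e^\kappa$ and $1/\delta$. When $\bc$ is drawn
from~\eqref{eq:release}, its output satisfies
\[
  \E\,\KL(\mu_{\bc}\,\|\,\nu_{\bc})\le\delta+d\,e^{-\kappa}\log(dm/\delta).
\]
\end{theorem}

\begin{corollary}
\label{cor:threshold}
Fix $\gamma>1/(2\pi)$. If $\sigma\ge\gamma\Delta\sqrt{\log d}$,
$\ell=o(\log^{-3}d)$ and $m\le d^{O(1)}$, then Algorithm~\ref{alg:anneal}
achieves average error $d^{-\Omega(1)}$ in expected time $d^{O(1)}$.
\end{corollary}

\begin{proof}
Choose $\varepsilon>0$ with $(1+\varepsilon)^{3/2}\le2\pi\gamma$. Apply
Theorem~\ref{thm:main} with $\kappa=(1+\varepsilon)\log d$ and $\delta=1/d$, and
then apply Pinsker's inequality.
\end{proof}

We prove Theorem~\ref{thm:main} from three lemmas, whose proofs are in
Appendix~\ref{app:mcmc}. Fix a level $j$ and standardize the noise by setting
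\[
  \ba_i\triangleq\Gamma_j^{-1/2}\bv_i,\qquad
  \bg\triangleq\Gamma_j^{-1/2}(\by_j-\bV\bx).
\]
Under the \emph{model law at level $j$}, the vector $\bx$ follows the prior and
$\bg$ is an independent standard Gaussian. Let $\bA$ be the $n\times d$ matrix
with rows $\sqrt{\lambda_i}\,\ba_i^\top$. Since $\Gamma_j\succeq\sigma^2I$ and
$\Gamma_j\succeq r_j\Sigma$,
\begin{equation}
  \label{eq:standard}
  \|\ba_i\|\le\Delta/\sigma,\qquad
  \ba_i^\top(I+\bA^\top\bA)^{-1}\ba_i\le\ell,\qquad
  \|\bA\|^2\le1/r_j.
\end{equation}

A move of the chain joins the states $(\bx,\bg+\ba_i)$ and $(\bx+\be_i,\bg)$.
The corresponding difference operator and its adjoint under the model law are
\begin{align*}
  \nabla_iW(\bx,\bg)&\triangleq
  \sqrt{\lambda_i}\,\big(W(\bx+\be_i,\bg)-W(\bx,\bg+\ba_i)\big),\\
  \nabla_i^*F(\bx,\bg)&=
  \frac{\bx[i]}{\sqrt{\lambda_i}}F(\bx-\be_i,\bg)
  -\sqrt{\lambda_i}\,e^{\ba_i^\top\bg-\|\ba_i\|^2/2}F(\bx,\bg-\ba_i).
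\end{align*}
Functions of $\by_j$ are conserved by the chain, while functions of the form
$\sum_i\nabla_i^*F_i$ average out along its trajectory. Our first lemma splits
the discrepancy $\bA\bg$ into these two kinds of term, with a small remainder.

\begin{lemma}
\label{lem:decomp}
For every $\eta\in(0,1)$ there is $C_\eta\ge40$ with the following property. Let
$K\ge C_\eta$ be an integer, and suppose that
$\Delta/\sigma\le2\pi(1-\eta)/\sqrt K$ and $\ell\le1/(C_\eta K^3)$. Then for
every unit vector $\bu\in\R^n$,
\[
  \bu^\top\bA\bg=\Psi+\sum_{i=1}^n\nabla_i^*F_i+\Xi,
\]
where $\Psi$ is a polynomial in $\by_j$, each $F_i$ is a polynomial in
$(\bx,\bg)$ of degree less than $K$, and
\[
  \sum_i\|F_i\|^2\le e^{2\eta K},\qquad
  \|\Xi\|^2\le\|\bA\|^2e^{-(1-2\eta)K}.
\]
\end{lemma}

Now start from the model law at level $j$ and run $P_{\Gamma_j,\by_j}$. Let
$\bg_0,\bg_1,\dots$ be the successive values of $\bg$, let
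$\bar\bg\triangleq\E[\bg\mid\by_j]$, and define
\[
  \mc A_j\triangleq
  \E\,\Big\|\frac1T\sum_{t=0}^{T-1}\bA(\bg_t-\bar\bg)\Big\|^2.
\]
The constants implicit in the next two lemmas are absolute.

\begin{lemma}
\label{lem:average}
Under the hypotheses of Lemma~\ref{lem:decomp},
\[
  \mc A_j\le2d\,\|\bA\|^2e^{-(1-2\eta)K}+O\big(d(m+K)e^{2\eta K}/T\big).
\]
\end{lemma}

When $\bc$ is drawn from~\eqref{eq:release}, the sequence $\by_0,\dots,\by_J$ is
Markov, and so is its reversal. We may therefore view stage $j$ as a Markov
transition from $(\bx,\by_j)$ to $(\bx,\by_{j-1})$, in which $\by_{j-1}$ is
drawn from its conditional law given $\by_j$. We compare this with an
\emph{ideal stage}. After the first $U$ steps, the ideal stage draws $\by_{j-1}$
conditionally on $\by_j$ and on the true microdata being the current $\bx$. It
then takes the remaining $T-U$ steps. By reversibility, the ideal stage carries
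the model law at level $j$ exactly to the model law at level $j-1$.

Let $\KL_j$ be the relative entropy of the ideal transition with respect to the
actual one, averaged over a starting state from the model law at level $j$.

\begin{lemma}
\label{lem:stage}
If $\sigma\ge\Delta$, $T\ge d$, and $T$ exceeds an absolute constant, then
\[
  \KL_j\le2(r_j-r_{j-1})\mc A_j+O(h/T).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta\in(0,1/10)$ with $(1+\varepsilon)(1-\eta)\sqrt{1-3\eta}>1$, and let
$K=\lceil\kappa/(1-3\eta)\rceil$. If $C$ is large enough, then $K\le2\kappa$,
$\sigma\ge\Delta$, and the hypotheses of Lemma~\ref{lem:decomp} hold.

Start an ideal process from the model law at level $J$ and apply the ideal
stages. It ends with the joint law~\eqref{eq:release}. The algorithm instead
starts with $\bx$ independent of $\by_J$. The relative entropy between the two
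starting laws is the mutual information between $\bx$ and $\by_J$ in the model.
Since $\bV\bx$ has covariance $\Sigma$, this is at most
$\frac12\operatorname{tr}(\Gamma_J^{-1}\Sigma)\le d/(2r_J)\le\delta/2$. By the
chain rule and data processing,
\[
  \E\,\KL(\mu_{\bc}\,\|\,\nu_{\bc})\le\delta/2+\sum_{j=1}^J\KL_j.
\]
For $1\le j\le J$ we have $r_j-r_{j-1}=hr_{j-1}\le hd/\delta$, and
\eqref{eq:standard} gives $(r_j-r_{j-1})\|\bA\|^2\le h$.
Lemmas~\ref{lem:average} and~\ref{lem:stage} yield
\[
  \KL_j\le h\Big(4d\,e^{-(1-2\eta)K}
  +O\Big(\frac{d^2(m+K)e^K}{\delta T}\Big)\Big).
\]
Because $1/r_0\le m\Delta^2/\sigma^2\le m$, we have $Jh\le4\log(dm/\delta)$.
Moreover, $16e^{-(1-2\eta)K}\le16e^{-\eta K}e^{-\kappa}\le e^{-\kappa}$ for large
$C$. The first terms therefore sum to at most $de^{-\kappa}\log(dm/\delta)$. A
value of $T$ polynomial in $m,d,e^\kappa,1/\delta$ makes the second terms sum to
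at most $\delta/2$. The algorithm takes $JT\le4T^{15}\log(dm/\delta)$ steps.
\end{proof}

\section{Hardness Below the Threshold}
\label{sec:hard}

Our hard instances satisfy the leverage assumption with room to spare. Call an
instance \emph{$\gamma$-regular} if $\sigma=\gamma\Delta\sqrt{\log d}$, the
entries of $\bV$ lie in $\{0,\dots,d\}$, $n\le2d$, $m\le d^6$, and
$\ell\le d^{-1/2}$. The population model is given to the sampler explicitly.

The shortest independent vectors problem (SIVP) asks for $r$ linearly
independent vectors in a given lattice of rank $r$, with the longest as short as
possible. A standard assumption in cryptography is that no randomized
polynomial-time algorithm approximates it within any polynomial factor.

\begin{theorem}
\label{thm:typical}
Fix $0\le\gamma<1/(2\pi)$ and $\delta<1$. Suppose that a polynomial-time sampler
has average error at most $\delta$ on all $\gamma$-regular instances. Then SIVP
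can be approximated within a polynomial factor on every lattice in randomized
polynomial time. For $\gamma=0$, this holds even if the sampler need only handle
instances in which one total is the number of households.
\end{theorem}

\begin{theorem}
\label{thm:worst}
Fix $0<\gamma<\sqrt2/(2\pi)$ and $\delta<1$. Suppose that a polynomial-time
sampler satisfies $\dTV(\mu_{\bc},\nu_{\bc})\le\delta$ for all $\gamma$-regular
instances and all $\bc\in\Z^d$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

Both proofs, in Appendix~\ref{app:hard}, use one construction. A ``control''
type contributes $1$ to each of $k$ totals, and all other contributions to these
totals are multiples of $\Delta$. Modulo $\Delta$, the noise differs from
uniform by about $\vartheta=e^{-2\pi^2\sigma^2/\Delta^2}$. On a typical release,
the $k$ totals together reveal the control count modulo $\Delta$ once
$k\vartheta^2\gg1$. An adversary who aligns the totals needs only
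$k\vartheta\gg1$. In either case the control count is confined near a coarse
grid, and further totals can impose a hard problem on this grid.

\section{Discussion and Limitations}
\label{sec:discussion}

For blocks of small leverage, and under a standard lattice assumption, we have
determined the noise level at which typical totals can be converted into
posterior samples of microdata. This level lies strictly below the level needed
for arbitrary totals. As one consequence, the output of the algorithm is
representative: averaged over releases, its law is close to the population
model.

The main limitation is the leverage assumption. It suits large geographic units
or coarse household types. It does not cover the small blocks with thousands of
possible types in the experiments of \citet{dgr}, and we do not know whether the
threshold is the same without it. We also assume a correctly specified Poisson
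model and continuous Gaussian noise. The 2020 Census used discrete Gaussian
noise and held some totals exact, and our algorithmic result covers neither
feature. The polynomial in our running time is large, and the constants are
asymptotic, so the results should not be used to select a privacy budget.
Finally, Theorem~\ref{thm:worst} is only a lower bound. We have not shown that
$\sqrt2\sigma^*$ is the threshold for arbitrary releases.

\appendix

\paragraph*{Organization of the appendix.}
Appendix~\ref{app:mcmc} introduces a power series representation and proves
Lemmas~\ref{lem:decomp}--\ref{lem:stage}. Appendix~\ref{app:hard} proves
Theorems~\ref{thm:typical} and~\ref{thm:worst}.

\section{Omitted Proofs from Section~\ref{sec:mcmc}}
\label{app:mcmc}

\subsection{Random variables as power series}

For a square-integrable $F(\bx,\bg)$ and $w=(\alpha,\beta)\in\R^n\times\R^d$,
define
\[
  \hat F(w)\triangleq\E[F\,\mathsf e_w],\qquad
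  \mathsf e_w\triangleq e^{\beta^\top\bg-\|\beta\|^2/2}
  \prod_i\Big(1+\frac{\alpha_i}{\sqrt{\lambda_i}}\Big)^{\bx[i]}
  e^{-\sqrt{\lambda_i}\alpha_i}.
\]
For small $w$, this is the mean of $F$ when $\bx[i]$ has mean
$\lambda_i+\sqrt{\lambda_i}\alpha_i$ and $\bg$ has mean $\beta$. The function
$\mathsf e_w$ generates the Charlier and Hermite polynomials, and
$\E[\mathsf e_w\mathsf e_{w'}]=e^{w^\top w'}$. Hence $F\mapsto\hat F$ restricts
to a degree-preserving bijection of polynomials, and
\[
  \|F\|^2=\sum_{k\ge0}k!\,|\hat F_k|^2.
\]
Here $\hat F_k$ is the homogeneous part of degree $k$, and $|\hat F_k|$ is the
Euclidean norm of the symmetric tensor that represents it. Any other tensor
representing $\hat F_k$ has at least this norm. For vector-valued series, the
output index counts as one more index of the tensor. From now on we identify $F$
with $\hat F$. We also define
\[
  [F]_r\triangleq\sum_kr^k|F_k|.
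\]

Under this identification, replacing $\bg$ by $\bg+\ba$ acts as
$e^{\ba^\top\partial_\beta}$, and replacing $\bx$ by $\bx+\be_i$ acts as
$1+\lambda_i^{-1/2}\partial_{\alpha_i}$. From its explicit formula,
$\nabla_i^*$ acts as multiplication by
\[
  b_i\triangleq\alpha_i-\sqrt{\lambda_i}\,(e^{t_i}-1),
  \qquad\text{where }t_i\triangleq\ba_i^\top\beta.
\]
We need two facts about tensors.

\paragraph*{(F1) Substitution.}
Let $\omega(w)=\sum_{k\ge1}\Omega_kw^{\otimes k}$, and let $\bar\omega(s)$ be a
series whose coefficient of $s^k$ is at least $\|\Omega_k\|$. The degree $l$
part of $F_k\circ\omega$ has tensor norm at most $|F_k|$ times the coefficient
of $s^l$ in $\bar\omega(s)^k$. Indeed, it is represented by applying
\[
  \sum_{l_1+\dots+l_k=l}\Omega_{l_1}^\top\otimes\dots\otimes\Omega_{l_k}^\top
\]
to the tensor of $F_k$. In particular,
$[F\circ\omega]_r\le[F]_{\bar\omega(r)}$.

\paragraph*{(F2) Tensor powers.}
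For any vectors $\bz_i$ and any $k\ge1$, the linear map
$\be_i\mapsto\sqrt{\lambda_i}\,\bz_i^{\otimes k}$ has norm at most
$\|\sum_i\lambda_i\bz_i\bz_i^\top\|^{1/2}\max_i\|\bz_i\|^{k-1}$. To see this,
first apply $\be_i\mapsto\be_i\otimes\bz_i^{\otimes(k-1)}$, whose images are
orthogonal. Then apply $\be_i\mapsto\sqrt{\lambda_i}\,\bz_i$ to the first
factor.

\subsection{Proof of Lemma~\ref{lem:decomp}}

The random variable $\bu^\top\bA\bg$ corresponds to the linear polynomial
$R\triangleq\bu^\top\bA\beta$. We will choose $\Psi$ to agree with $R$ through
degree $K$ on the common zero set of the $b_i$. We then divide $R-\Psi$ by the
$b_i$ and truncate. Let $\theta\in(0,1]$ be a constant depending only on $\eta$,
to be fixed in Step 2. By taking $C_\eta$ large, we may assume
$K^{3/2}\sqrt\ell\le\theta/10$.

\paragraph*{Step 1: Constructing $\Psi$.}
Let $S=(I+\bA^\top\bA)^{-1/2}$. For $\zeta\in\R^d$, define
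\[
  \omega(\zeta)\triangleq
  \Big(\big(\sqrt{\lambda_i}\,(e^{\ba_i^\top S\zeta}-1)\big)_{i\le n},\;
  S\zeta\Big).
\]
Then $\omega(0)=0$ and $b_i\circ\omega=0$. The linear part
$\zeta\mapsto(\bA S\zeta,S\zeta)$ is an isometry. By (F2) with $\bz_i=S\ba_i$
and by~\eqref{eq:standard}, the coefficient of degree $k\ge2$ has norm at most
$\ell^{(k-1)/2}/k!$. We may therefore take $\bar\omega(s)=se^{\sqrt\ell s}$ in
(F1).

Let $\mc C$ send a polynomial $F$ of degree at most $K$ to $F\circ\omega$
truncated at degree $K$. Give both spaces of polynomials the norm
$(\sum_kk!|F_k|^2)^{1/2}$, and take adjoints with respect to it. Write
$\mc C=\sum_{l\ge0}\mc C_l$, where $\mc C_l$ raises degrees by $l$. Since the
linear part of $\omega$ is an isometry, $\mc C_0\mc C_0^*=I$. By (F1), and since
$(k+l)!/k!\le K^l$ when $k+l\le K$,
\[
  \|\mc C_l\|\le K^{l/2}\frac{(K\sqrt\ell)^l}{l!}\le\frac{(\theta/10)^l}{l!}.
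\]

Now consider the weighted norm
$\|F\|_\theta^2\triangleq\sum_k\theta^{-2k}k!|F_k|^2$. In this norm, $\mc C_0$
and $\mc C_0^*$ have norm $1$, while $\mc C-\mc C_0$ and $\mc C^*-\mc C_0^*$
have norm at most $e^{1/10}-1<0.11$. Thus $\mc C\mc C^*-I$ has norm at most
$1/4$, and we can define
\[
  \Psi\triangleq\mc C^*(\mc C\mc C^*)^{-1}\mc CR.
\]
This polynomial has degree at most $K$, and $\mc C(R-\Psi)=0$. Since
$\mc CR=\bu^\top\bA S\zeta$ is linear with norm at most $1$, we have
$\|\Psi\|_\theta\le2/\theta$. By Cauchy--Schwarz, for every $r>0$,
\begin{equation}
  \label{eq:psi}
  [\Psi]_r\le(2/\theta)\,e^{\theta^2r^2/2}.
\end{equation}

For any polynomial $F$, the truncation of $b_iF$ at degree $K$ lies in the
kernel of $\mc C$. As $\Psi$ is in the range of $\mc C^*$, it is orthogonal to
$b_iF=\nabla_i^*F$. Hence the polynomial $\nabla_i\Psi$ is zero. As a random
variable, $\Psi$ therefore satisfies
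$\Psi(\bx,\bg)=\Psi(\mathbf 0,\bg+\sum_i\bx[i]\ba_i)$, which is a polynomial in
$\by_j$.

\paragraph*{Step 2: Dividing by the $b_i$.}
Let $\phi(t)=(e^t-1)/t$ and $q(t)=t/(e^t-1)=\sum_kq_kt^k$. The series $q$ has
radius of convergence $2\pi$, so
\[
  \bar q\triangleq\sum_k|q_k|\,\big(2\pi(1-\eta)\big)^k
\]
is finite and depends only on $\eta$. Consider the mutually inverse
substitutions
\[
  \chi_q(\alpha,\beta)=\big((\alpha_iq(t_i))_i,\beta\big),\qquad
  \chi_\phi(\alpha,\beta)=\big((\alpha_i\phi(t_i))_i,\beta\big).
\]
Both have the identity as linear part. Let $a=\max_i\|\ba_i\|$, so that
$a\sqrt K\le2\pi(1-\eta)$. The map
$\be_i\mapsto\be_i\otimes\ba_i^{\otimes k}$ has norm $a^k$, so (F1) gives
\begin{equation}
  \label{eq:chi}
  [F\circ\chi_q]_{\sqrt K}\le[F]_{\bar q\sqrt K},\qquad
  [F\circ\chi_\phi]_r\le[F]_{re^{ar}}.
\end{equation}
These substitutions turn the zero set of the $b_i$ into a linear subspace. If
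$\mc L(\alpha,\beta)\triangleq\alpha-\bA\beta$, then
\begin{equation}
  \label{eq:linear}
  \mc L_i\circ\chi_q=q(t_i)\,b_i,\qquad
  \chi_\phi(\bA\beta,\beta)=\omega(S^{-1}\beta).
\end{equation}

Set $G\triangleq\bu^\top\alpha-\Psi\circ\chi_\phi$. By~\eqref{eq:linear},
$G(\bA\beta,\beta)=(R-\Psi)(\omega(S^{-1}\beta))$, which has no terms of degree
at most $K$. So $G_k$ vanishes on $\ker\mc L$ for each $k\le K$. Let $\Pi$ be
the orthogonal projection onto $\ker\mc L$. Viewing $G_k$ as a symmetric tensor,
\[
  G_k(w)=G_k(w)-G_k(\Pi w)=\sum_{l=0}^{k-1}
  \big\langle G_k,\,(w-\Pi w)\otimes w^{\otimes l}\otimes
  (\Pi w)^{\otimes(k-1-l)}\big\rangle.
\]
Here $w-\Pi w=\mc L^+\mc Lw$, and the pseudoinverse satisfies
$\|\mc L^+\|\le1$ because $\mc L\mc L^\top\succeq I$. Hence
$G_k=(\mc Lw)^\top f_{k-1}(w)$ for a homogeneous $\R^n$-valued polynomial with
$|f_{k-1}|\le k|G_k|$. The sum $f=\sum_{k<K}f_k$ satisfies $[f]_r\le[G]_{2r}$
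for $r\ge1$.

Modulo terms of degree greater than $K$, we now have
\[
  R-\Psi\circ\chi_\phi=G-\bu^\top\mc Lw\equiv(\mc Lw)^\top(f-\bu).
\]
Substituting $\chi_q$ leaves $R$ unchanged. By~\eqref{eq:linear}, it gives
\begin{equation}
  \label{eq:division}
  R-\Psi\equiv\sum_ib_iF_i,
\end{equation}
where $F_i$ is the part of $q(t_i)\cdot((f-\bu)[i]\circ\chi_q)$ of degree less
than $K$. Let $\mathbf F=(F_1,\dots,F_n)$. Multiplying the $i$th entry of a
vector-valued series by $t_i^k$, for all $i$, multiplies its tensor norms by at
most $a^k$. Together with~\eqref{eq:chi}, this gives
\[
  [\mathbf F]_{\sqrt K}
  \le\bar q\,\big(1+[G]_{2\bar q\sqrt K}\big)
  \le\bar q\,\big(1+2\bar q\sqrt K+[\Psi]_{C_1\sqrt K}\big),
  \qquad C_1\triangleq2\bar q\,e^{4\pi\bar q}.
\]
The constant $C_1$ does not depend on $\theta$. We fix $\theta=\sqrt\eta/C_1$,
and~\eqref{eq:psi} yields
\begin{equation}
  \label{eq:F}
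  [\mathbf F]_{\sqrt K}\le C_2\,e^{\eta K/2}
\end{equation}
for a constant $C_2$ depending only on $\eta$. Since $k!\le K^k$ for $k\le K$,
we have $\|\mathbf F\|\le[\mathbf F]_{\sqrt K}$. This is at most $e^{\eta K}$
when $C_\eta$ is large.

\paragraph*{Step 3: Bounding the remainder.}
Let $\Xi=R-\Psi-\sum_ib_iF_i$. By~\eqref{eq:division}, it has no terms of degree
at most $K$. The polynomials $R$, $\Psi$ and $\alpha_iF_i$ have degree at most
$K$, so
\[
  \Xi=\sum_{k<K}\;\sum_{l>K-k}\frac1{l!}
  \sum_i\sqrt{\lambda_i}\,t_i^l\,(F_i)_k.
\]
By (F2) with $\bz_i=\ba_i$, the innermost sum has tensor norm at most
$\|\bA\|(2\pi/\sqrt K)^{l-1}|\mathbf F_k|$. Its degree is $k+l$. Since
$0<k+l-K\le l$, we have $(k+l)!\le K!\,K^{k+l-K}(1+l)^l$. Therefore
\[
  \|\Xi\|\le\|\bA\|\sqrt K\,\Big(\frac{K!}{K^K}\Big)^{1/2}
  [\mathbf F]_{\sqrt K}\sum_{l\ge1}\frac{(2\pi)^{l-1}(1+l)^{l/2}}{l!}.
\]
The last sum is an absolute constant, and $K!/K^K\le e\sqrt K\,e^{-K}$.
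By~\eqref{eq:F}, $\|\Xi\|\le\|\bA\|e^{-K/2+\eta K}$ when $C_\eta$ is large.
\qed

\subsection{Proof of Lemma~\ref{lem:average}}

Regard the chain as an operator $P$ on functions of $(\bx,\bg)$. It is lazy and
reversible for the model law, so it is positive semidefinite.
By~\eqref{eq:flow}, its Dirichlet form is
\[
  \mc E(W)\triangleq\langle W,(I-P)W\rangle
  =\frac14\sum_i\E\bigg[\frac{(\nabla_iW)^2}
  {\max\{m\,e^{\ba_i^\top\bg+\|\ba_i\|^2/2},\;|\bx|+1\}}\bigg].
\]
Fix a unit vector $\bu$, apply Lemma~\ref{lem:decomp}, and let
$\Phi=\sum_i\nabla_i^*F_i$. We have
$\langle\Phi,W\rangle=\sum_i\E[F_i\nabla_iW]$. By Cauchy--Schwarz,
$\langle\Phi,W\rangle^2\le B\,\mc E(W)$, where
\[
  B\triangleq4\sum_i\E\Big[F_i^2
  \big(m\,e^{\ba_i^\top\bg+\|\ba_i\|^2/2}+|\bx|+1\big)\Big].
\]
For a power series $F$ of degree at most $K$, the squared norms of its partial
derivatives sum to at most $K\|F\|^2$. Since $\|\ba_i\|\sqrt K\le2\pi$,
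\begin{align*}
  \E\big[F^2e^{\ba_i^\top\bg-\|\ba_i\|^2/2}\big]
  &=\|e^{\ba_i^\top\partial_\beta}F\|^2\le e^{4\pi}\|F\|^2,\\
  \E\big[F^2|\bx|\big]
  &=\sum_i\|(\sqrt{\lambda_i}+\partial_{\alpha_i})F\|^2\le2(m+K)\|F\|^2.
\end{align*}
As $\|\ba_i\|\le1$, it follows that $B=O((m+K)e^{2\eta K})$.

Take $W=\sum_{t<T}P^t\Phi$. Then
$\mc E(W)=\langle W,\Phi-P^T\Phi\rangle\le\langle W,\Phi\rangle$, so
$\langle\Phi,W\rangle\le B$. The second moment of the $T$-step average of $\Phi$
is therefore
\[
  \frac1{T^2}\sum_{s,t<T}\langle\Phi,P^{|s-t|}\Phi\rangle
  \le\frac2T\langle\Phi,W\rangle\le\frac{2B}T.
\]
Each $\nabla_i$ annihilates functions of $\by_j$, so $\E[\Phi\mid\by_j]=0$ and
\[
  \bu^\top\bA(\bg-\bar\bg)=\Phi+\Xi-\E[\Xi\mid\by_j].
\]
By stationarity, the $T$-step average of the left side has second moment at most
$4B/T+2\|\Xi\|^2$. To finish, sum over an orthonormal basis $\bu$ of the column
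space of $\bA$, which has dimension at most $d$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Let $H=(r_j-r_{j-1})\bA^\top\bA=I-\Gamma_j^{-1}\Gamma_{j-1}$. All of these
matrices commute, and $0\preceq H\preceq\frac h{1+h}I$. Define
\[
  \bz_t\triangleq\big(H(I-H)^{-1}\big)^{1/2}(\bg_t-\bar\bg),\qquad
  \bar\bz\triangleq\frac1T\sum_{t<T}\bz_t.
\]
In the model, given $\bx$ and $\by_j$, the vector
$\Gamma_j^{-1/2}(\by_j-\by_{j-1})$ has law $N(H\bg,H-H^2)$. The ideal stage can
thus be implemented by drawing $\xi\sim N(\bz_U,I)$ and setting
\begin{equation}
  \label{eq:bridge}
  \by_{j-1}=\by_j-\Gamma_j^{1/2}\big(H\bar\bg+(H-H^2)^{1/2}\xi\big).
\end{equation}

Define a \emph{reference stage} in the same way, but with $\xi\sim N(0,I)$. It
differs from the actual stage only in the law of $\by_{j-1}$ given $\by_j$. The
ideal stage, started from the model law, has the same law of $(\by_j,\by_{j-1})$
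as the actual stage. By the chain rule, replacing the actual stage by the
reference stage can only increase $\KL_j$. By data processing, it then suffices
to compare the ideal and reference laws of
\[
  (\by_j,\xi,\bx_0,\dots,\bx_T),
\]
where $\bx_t$ is the state after $t$ steps. Note that this record omits $U$.

We take densities with respect to a third law $\mathbb P_0$. Under it, all $T$
steps use $P_{\Gamma_j,\by_j}$, and $\xi$ is an independent standard Gaussian.
Let
\[
  \varrho\triangleq T+\|\bg_0\|+\|\bar\bg\|+\|\xi\|,\qquad
  s\triangleq\sqrt h\,\varrho^2.
\]
Each step changes $\bg$ by at most $\Delta/\sigma\le1$, so
$\|\bz_t\|\le\sqrt h\,\varrho$. Hence $|\xi^\top\bz_t|\le s$ and
$\|\bz_t\|\le s$.

At level $j$, the value of $\log(L(\bx+\be_i)/L(\bx))$ is
$\ba_i^\top(\bg-\ba_i/2)$. By~\eqref{eq:bridge}, its value at level $j-1$ is
\[
  \ba_i^\top(I-H)^{-1}\big(\bg-\ba_i/2-H\bar\bg-(H-H^2)^{1/2}\xi\big).
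\]
These differ by $O(\sqrt h\,\varrho)$ at all states on or adjacent to the
trajectory. The probabilities of adding or removing a household at the two
levels therefore agree within a factor $e^{O(\sqrt h\varrho)}$. So do the
holding probabilities, since both are at least $1/2$. Let $D_t$ be the product,
over the last $T-t$ steps, of the ratio of the level $j-1$ transition
probability to the level $j$ transition probability. Then $|\log D_t|=O(s)$.

The ideal and reference densities are, respectively,
\[
  p=\frac1T\sum_{t<T}D_t\,e^{\xi^\top\bz_t-\|\bz_t\|^2/2},
  \qquad p'=\frac1T\sum_{t<T}D_t.
\]
Consequently $p-p'=\xi^\top\bar\bz+O(s^2e^{O(s)})$ and $1/p'=1+O(se^{O(s)})$.
Relative entropy is at most the $\chi^2$ divergence, so
\[
  \KL_j\le\E_0\frac{(p-p')^2}{p'}
  \le\E_0(\xi^\top\bar\bz)^2+O\big(\E_0[s^3e^{O(s)}]\big).
\]
Under $\mathbb P_0$, the vectors $\xi$ and $\bar\bz$ are independent. Since
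$(I-H)^{-1}\preceq2I$, the first term is
$\E_0\|\bar\bz\|^2\le2(r_j-r_{j-1})\mc A_j$. For the second term, $\bg_0$ and
$\xi$ are standard Gaussians in dimension $d\le T$. By Jensen's inequality, the
moments of $\|\bar\bg\|$ are at most those of $\|\bg_0\|$. With $h=T^{-14}$ and
$T$ large, the second term is therefore $O(h^{3/2}T^6)=O(h/T)$. \qed

\section{Hardness Results}
\label{app:hard}

\subsection{The common construction}

Let $\bB$ be an $N'\times N$ nonnegative integer matrix, with $N'$ and all
entries bounded by a fixed polynomial in $N$. Let $M=2N^C$, where the integer
constant $C$ is large in terms of this polynomial and $\gamma$, and let
$k=M^2/2$. Throughout, $N$ is sufficiently large.

There are $d=Nk+N'$ totals. The first $Nk$ are indexed by pairs $(u,j)$ with
$u\le N$ and $j\le k$. The others are indexed by the rows $a$ of $\bB$. We use
two kinds of household type, each type having $\lambda_i=d^4$:
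\begin{itemize}
\item a \emph{filler} type $M\be_{(u,j)}$ for each pair $(u,j)$;
\item a \emph{control} type $\sum_j\be_{(u,j)}+\sum_a\bB[a,u]\be_a$ for each
$u$.
\end{itemize}
Then $\Delta=M$. Write $\sigma=\tau M$, where $\tau=\gamma\sqrt{\log d}$, and
let
\[
  \vartheta\triangleq e^{-2\pi^2\tau^2}=d^{-2\pi^2\gamma^2}.
\]
We have $d\le2Nk$. Thus, by increasing $C$, we can make $k\vartheta^2$ exceed
any fixed polynomial in $N$ when $\gamma<1/(2\pi)$. We can do the same for
$k\vartheta$ when $\gamma<\sqrt2/(2\pi)$. In this appendix, $\by\in\Z^N$ denotes
the vector of control counts in $\bx$. Real numbers are supplied to the sampler
to polynomially many bits.

\subsection{Proof of Theorem~\ref{thm:typical}}

We use the following form of Ajtai's reduction.

\begin{theorem}[\citealp{mr,gpv}]
\label{thm:sis}
Let $N$, $\beta$ and a prime $Q$ be polynomially bounded in $r$, with
$Q\ge\beta\cdot\omega(\sqrt{r\log r})$. Suppose that a polynomial-time
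algorithm, given a uniformly random $\bS\in\Z_Q^{r\times N}$, finds with
non-negligible probability a nonzero integer vector $\bz$ with
$\bS\bz\equiv\mathbf 0\pmod Q$ and $\|\bz\|\le\beta$. Then SIVP can be
approximated within a factor $\beta\cdot\tilde O(\sqrt r)$ on all lattices of
rank $r$ in randomized polynomial time.
\end{theorem}

Take $N=r^2$, $\beta=N^5$, and a prime $Q\in[N^6,2N^6]$. After a permutation of
coordinates, Gaussian elimination gives the lattice
$\{\bz:\bS\bz\equiv\mathbf 0\}$ a basis
\[
  \bB=\begin{pmatrix}QI&\bS'\\0&I\end{pmatrix},
\]
where $\bS'$ has entries in $\{0,\dots,Q-1\}$. Since $2^N>Q^r$, the pigeonhole
principle shows that this lattice contains a nonzero vector
$\bB\bw\in\{0,\pm1\}^N$. The form of $\bB$ implies $\|\bw\|_\infty\le N$. We use
$\bw$ only in the analysis.

Apply the construction to $\bB$. For each row $a$, also add a \emph{blur} type
$\be_a$ with mean $N^6M^2$. We have $\ell\le1/M^2\le d^{-1/2}$, and the instance
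is $\gamma$-regular. The reduction draws $(\bx,\bc)$ from~\eqref{eq:release} and
runs the sampler on $\bc$, obtaining $\bx'$ with control counts $\by'$. It
outputs $\bB\bz$, where
\[
  \bz[u]\triangleq\big\lfloor(\by[u]-\by'[u])/M+1/2\big\rfloor.
\]

\paragraph*{The output is short.}
Call a pair $(\bx,\bc)$ \emph{plausible} if, for all $u$ and $a$,
\begin{align*}
  \Big|\frac1k\sum_je^{2\pi\mathrm i\,\bc[u,j]/M}
  -\vartheta\,e^{2\pi\mathrm i\,\by[u]/M}\Big|&\le\frac N{\sqrt k},\\
  \big|\bc[a]-(\bB\by)[a]-N^6M^2\big|&\le2N^4M.
\end{align*}
In the model, given $\bx$, the terms of the first sum are independent with mean
$\vartheta e^{2\pi\mathrm i\by[u]/M}$. The quantity in the second line has mean
zero and variance $N^6M^2+\sigma^2\le4N^6M^2$. By Chebyshev's inequality,
$(\bx,\bc)$ is plausible with probability at least $1-2/N$. By the sampler's
guarantee, $(\bx',\bc)$ is plausible with probability at least $1-\delta-2/N$.

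Suppose that both are plausible. For large $C$,
\[
  \big|e^{2\pi\mathrm i(\by[u]-\by'[u])/M}-1\big|
  \le\frac{2N}{\vartheta\sqrt k}\le N^{-8},
\]
so each entry of $(\by-\by')/M$ is within $N^{-8}$ of the corresponding entry of
$\bz$. We also have $\|\bB(\by-\by')/M\|\le4N^{4.5}$ and $\|\bB\|\le2N^7$. Thus
$\|\bB\bz\|\le4N^{4.5}+2\le\beta$.

\paragraph*{The output is nonzero.}
Let $\bk\in\Z^n$ have entry $M\bw[u]$ at control type $u$, entry $-\bw[u]$ at
each filler type $(u,j)$, and entry $-M(\bB\bw)[a]$ at blur type $a$. Then
$\bV\bk=\mathbf 0$. If $X$ is Poisson with mean $\lambda$, then
$\dTV(X,X+1)=\frac12\E|1-X/\lambda|\le\lambda^{-1/2}$. Hence
\begin{equation}
  \label{eq:shift}
  \dTV(\bx,\bx+\bk)\le\sum_i\frac{|\bk[i]|}{\sqrt{\lambda_i}}
  \le\frac1{N^2}+O\Big(\frac Nd\Big)\le\frac2{N^2}.
\end{equation}
Hold the noise and the sampler's randomness fixed. Replacing $\bx$ by
$\bx+t\bk$ leaves $\bc$ and $\bx'$ unchanged, and it replaces $\bz$ by
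$\bz+t\bw$. So for $t=0,\dots,N-1$,
\[
  \Pr[\bz=\mathbf 0]\le\Pr[\bz=-t\bw]+2/N.
\]
The $N$ events on the right are disjoint, which gives
$\Pr[\bz=\mathbf 0]\le3/N$. The reduction thus succeeds with probability at
least $1-\delta-7/N$, and Theorem~\ref{thm:sis} applies.

For the last assertion of Theorem~\ref{thm:typical}, let $\gamma=0$. Add the
zero vector as a type with the same mean as the fillers, and then append a
coordinate equal to $1$ to every type. Extend $\bk$ to the new type so that its
entries sum to zero. The new entry is $O(Nd)$, so~\eqref{eq:shift} still holds,
and the rest of the proof is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

We reduce from positive one-in-three satisfiability, which is
NP-complete~\citep{schaefer}. Given a formula on $N$ variables, define the
nonnegative integer matrix $\bB_0$, with one row per variable and one per
clause, by
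\[
  f(\bs)\triangleq\sum_u(2\bs[u]-1)^2
  +\sum_{\text{clauses }\{u,v,w\}}(\bs[u]+\bs[v]+\bs[w]-1)^2
  =\|\bB_0\bs-\mathbf 1\|^2.
\]
For $\bz\in\Z^N$, we have $f(\bz)=N$ if $\bz$ is a satisfying assignment, and
$f(\bz)\ge N+1$ otherwise. Apply the construction with $\bB=N\bB_0$, which gives
a $\gamma$-regular instance. Let $\bc$ be $d^4\bV\mathbf 1$ with $NM$ added to
each of the last $N'$ totals. Write $\bs=(\by-d^4\mathbf 1)/M$, and let
$\bz[u]=\lfloor\bs[u]+1/2\rfloor$. We will show that if the formula is
satisfiable, then $\bz$ satisfies it with probability $1-o(1)$ under
$\mu_{\bc}$. Running the sampler and checking $\bz$ then proves the theorem.

Let $p(t)$ be the Poisson probability of $d^4+t$ divided by that of the mean
$d^4$. For every integer $t$, we have $1-t^2/d^4\le p(t)\le1$. Set
\[
  \Theta(s)\triangleq\sum_{t\in\Z}e^{-(t+s)^2/(2\tau^2)},\qquad
  \Lambda\triangleq\frac{N^2}{2\tau^2}.\]
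After summing over the filler counts, the posterior probability of $\bs$ is
proportional to
\[
  W(\bs)\triangleq e^{-\Lambda f(\bs)}\prod_up(M\bs[u])
  \bigg(\frac1{\Theta(0)}\sum_{t\in\Z}p(t)\,
  e^{-(t+\bs[u])^2/(2\tau^2)}\bigg)^{k}.
\]
If $\bs^*$ is a satisfying assignment, then each large parenthesis is
$1-O(\tau^2/d^4)$, and so $W(\bs^*)=(1-o(1))e^{-\Lambda N}$.

By Poisson summation, $\Theta(s)$ is proportional to
$1+2\sum_{l\ge1}\vartheta^{l^2}\cos(2\pi ls)$. For large $N$ we have
$\vartheta\le1/4$, and therefore
\[
  \Theta(s)/\Theta(0)\le1-\vartheta(1-\cos2\pi s)
  \le\exp\big(-8\vartheta\operatorname{dist}(s,\Z)^2\big).
\]
Thus $W(\bs)\le\exp(-\Lambda f(\bs)-8k\vartheta\|\bs-\bz\|^2)$ for every $\bs$.
By Cauchy--Schwarz,
\[
  \frac{2N+1}{2N+2}\,f(\bz)\le f(\bs)+(2N+1)\|\bB_0\|^2\|\bs-\bz\|^2.
\]
Choose $C$ so that $8k\vartheta\ge\Lambda(2N+1)\|\bB_0\|^2$. Whenever
$f(\bz)\ge N+1$, we obtain
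\[
  W(\bs)\le\exp\Big(-\Lambda\frac{2N+1}{2N+2}f(\bz)\Big)
  \le e^{-\Lambda N}\exp\Big(-\frac{\Lambda f(\bz)}{2N+2}\Big).
\]
At most $M^N$ values of $\bs$ round to any one $\bz$. The total weight of those
that do not round to a satisfying assignment is therefore at most
\[
  e^{-\Lambda N}\bigg(M\sum_{z\in\Z}
  \exp\Big(-\frac{\Lambda(2z-1)^2}{2N+2}\Big)\bigg)^{N}.
\]
Since $\Lambda/(2N+2)=\Omega(N/\log N)$ and $M$ is polynomial in $N$, this is
$o(e^{-\Lambda N})=o(W(\bs^*))$. \qed

\end{document}
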